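\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Limit sets for multiplicative class functions]{Almost sure limit sets for multiplicative class functions along a virtual permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Couple Ewens permutations of all sizes by the Chinese restaurant process, and let $Z_n(x)$ be the characteristic polynomial of the $n$-th permutation matrix at a fixed point $x$ of finite type on the unit circle. Although $\log Z_n(x)$ satisfies a central limit theorem on the scale $\sqrt{\log n}$, we show that its almost sure fluctuations have order $\log n$. We determine the set of limit points of $\log Z_n(x)/\log n$ in the complex plane. It is deterministic and convex, and it depends on $x$ only through the Diophantine type. We also determine this set for the multiplicative class function of a real analytic $f$ whose zeros are roots of unity, provided that $f$ has no zeros, or has a zero of maximal order at $1$, or $x$ has type $1$. For the upper envelope of $\log|Z_n(x)|$ we find the second order term, which is of iterated logarithm type.
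\end{abstract}

\tableofcontents

\section{Introduction}

Characteristic polynomials of random permutation matrices share several features with those of random unitary matrices. The best known is that their logarithms are asymptotically Gaussian with variance of order $\log n$. Write $Z_n(x)=\det(I-x\sigma_n)$, where $\sigma_n\in S_n$ is identified with its matrix. The logarithm and the notion of type are defined in Section~\ref{sec_def}.

\begin{theorem}[Zeindler \cite{Z}]\label{thm_Z}
Let $\sigma_n$ have the Ewens law with parameter $\theta>0$, and let $x\in S^1$ be of finite type. Then
\[
\frac{\log Z_n(x)}{\sqrt{\theta\frac{\pi^2}{12}\log n}}\xrightarrow{d}\mathcal N_1+i\mathcal N_2,
\]
where $\mathcal N_1,\mathcal N_2$ are independent standard normal variables.
\end{theorem}

For $\theta=1$ the two marginal limits are due to Hambly, Keevash, O'Connell and Stark \cite{HKOS}. The paper \cite{Z} treats more general multiplicative class functions, and \cite{DZ} treats several points at once. For unitary matrices the central limit theorem has an almost sure companion.

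\begin{theorem}[Bourgade, Hughes, Nikeghbali and Yor \cite{BHNY}]\label{thm_BHNY}
For a recursive coupling of Haar distributed matrices $u_n\in U(n)$, almost surely
\[
\limsup_{n\to\infty}\frac{\log|\det(I-u_n)|}{\sqrt{\log n\,\log\log\log n}}=1 .
\]
\end{theorem}

The corresponding coupling of permutations is the Chinese restaurant process, also called the Ewens virtual permutation; see \cite{BNN} for the analogy. We ask what the almost sure companion of Theorem~\ref{thm_Z} is under this coupling. For $x$ of finite type the answer differs from Theorem~\ref{thm_BHNY} in three ways.
\begin{itemize}
\item The correct scale is $\log n$. The limit points of $\log Z_n(x)/\log n$ fill an explicit compact convex set (Theorem~\ref{thm_main}).
\item The type $\eta$ of $x$, which leaves no trace in the Gaussian limit, enters the answer. For $\theta=1$, the lower limit of $\log|Z_n(x)|/\log n$ is a constant $\approx-2.06$ as long as $\eta$ is below a threshold $\approx1.87$, and it decreases with $\eta$ afterwards (Corollary~\ref{cor_Z}).
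\item An iterated logarithm appears in the upper envelope of $\log|Z_n(x)|$, but only in the second order term and with a constant not given by the limiting variance (Theorem~\ref{thm_LIL}).
\end{itemize}

Heuristically, between the times $n$ and $n+h$ the cycles much shorter than $n/h$ do not change, while for a much longer cycle of length $m$ the phase $x^m$ is completely renewed. Hence $\log Z_n(x)$ is logarithmically correlated as a function of the size $n$. Moreover each cycle passes through every length, including the rare lengths $m$ for which $x^m$ is extremely close to $1$. The limit set records the competition between these two effects.

The closest earlier work is that of Cook and Zeitouni \cite{CZ}, who fix $n$ and let $x$ vary. For $\theta=1$ they prove that $\max_{|x|=1}\log|Z_n(x)|/\log n$ converges in probability to a constant $\approx0.652$. Finer results for this maximum are in Lu \cite{Lu} and in the work of Cook and Gu discussed there. Our upper limit of $\log|Z_n(x)|/\log n$ turns out to be the same constant, and the variational formula behind Theorem~\ref{thm_LIL} is the one that gives the random centering in \cite{Lu}. From \cite{CZ} we take the idea that the number of cycles on each scale must be frozen before a moment method is applied. The second moment method with a barrier goes back to Bramson \cite{B}, and we leave the first scales untouched as in Kistler \cite{K}.

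The evolution in $n$ has been studied for ratios of characteristic polynomials at microscopic distance \cite{Ba}, for short cycles \cite{GS}, and for characteristic polynomials off the unit circle in the two-parameter restaurant with $\alpha>0$ \cite{GW}. Exceptional times for parities in an urn scheme were studied by Darling and Erd\H os \cite{DE}. The iterated logarithm law of Manstavi\v cius \cite{M} concerns truncated sums within one permutation. We know of no earlier result on the almost sure growth of $Z_n(x)$ at a fixed point of the circle.

Section~\ref{sec_def} contains the definitions and the main theorem, and Section~\ref{sec_prelim} collects the preliminaries. In Section~\ref{sec_aux} we prove two auxiliary theorems, from which the main theorem is derived in Section~\ref{sec_proof}. Section~\ref{sec_LIL} is about the second order term.

\section{Definitions and main theorem}\label{sec_def}

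\subsection{Virtual permutations}
Fix $\theta>0$. Let $\sigma_1$ be the element of $S_1$, and obtain $\sigma_{n+1}$ from $\sigma_n$ as follows. With probability $\theta/(\theta+n)$ the element $n+1$ becomes a fixed point. Otherwise it is inserted into the cycle notation directly after a uniformly chosen element of $\{1,\dots,n\}$. Each $\sigma_n$ has the Ewens law with parameter $\theta$ \cite[Chapter 3]{P}. All our almost sure statements refer to this coupling. We write $C^{(n)}_m$ for the number of cycles of length $m$ in $\sigma_n$.

\subsection{Multiplicative class functions}

\begin{definition}[\cite{Z}]
Let $f:S^1\to\C$ be real analytic and $x=e^{2\pi it}$. Put $c=\log f$, with imaginary part in $(-\pi,\pi]$, and
\[
w^n=w^n(f)(x)=\sum_{m=1}^nC^{(n)}_m\,c(x^m).
\]
Then $W^n(f)(x)=\exp(w^n)$ is the multiplicative class function of $f$.
\end{definition}

For $f(z)=1-z$ we have $W^n(f)=Z_n$, and $\log Z_n(x)$ means $w^n$. Let $\|\cdot\|$ denote the distance to the nearest integer. For irrational $t$, the \emph{type} of $x$ is
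\[
\eta=\limsup_{m\to\infty}\frac{\log(1/\|mt\|)}{\log m}\in[1,\infty].
\]
Almost every $x$ has type $1$. Throughout the paper we assume one of the two hypotheses of the central limit theorem in \cite{Z}.
\begin{itemize}
\item[(A)] $x$ is a root of unity and $f(x^m)\ne0$ for all $m$. Here we put $r=0$.
\item[(B)] $x$ is not a root of unity and has finite type $\eta$, and all zeros of $f$ are roots of unity. Here $r$ is the largest order of a zero of $f$, and $r=0$ if there is none.
\end{itemize}

\subsection{The main theorem}
Let $\G$ be the closed subgroup of $S^1$ generated by $x$, and let $U$ be uniform on $\G$. With $\ip{s,z}=\Re(\bar sz)$, define for $s,z\in\C$
\[
\Lambda(s)=\log\E\, e^{\ip{s,c(U)}},\qquad J(z)=\sup_{s\in\C}\bigl(\ip{s,z}-\theta\Lambda(s)\bigr).
\]
The function $\Lambda$ is finite exactly on the open set $D=\{s:r\Re s>-1\}$. Thus $J$ is nonnegative and convex with compact level sets, and $J(\theta\,\E c(U))=0$.

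\begin{definition}
We set $\cK=\{z\in\C:J(z)\le1\}$ and, if $r\geq1$,
\[
\cR=\Bigl\{z-ry:\ z\in\C,\ y\ge0,\ J(z)+\frac{1+y}{1+\eta}\le1\Bigr\}.
\]
\end{definition}

Both sets are nonempty, compact and convex.

\begin{theorem}\label{thm_main}
Assume (A) or (B). Almost surely the sequence $w^n(f)(x)/\log n$ is bounded, and its set $\cL$ of limit points has the following properties.
\begin{itemize}
\item If $r=0$ or $\eta=1$, then $\cL=\cK$.
\item If $r\ge1$, then $\cK\subset\cL\subset\conv(\cK\cup\cR)$.
\item If $r\ge1$ and $f$ has a zero of order $r$ at $1$, then $\cL=\conv(\cK\cup\cR)$.
\end{itemize}
\end{theorem}

The last case includes the characteristic polynomial. There $r=1$, and Cauchy's beta integral gives
\[
\Lambda(s)=\log\frac{\Gamma(1+\Re s)}{|\Gamma(1+s/2)|^2}\qquad(\Re s>-1).
\]

\begin{corollary}\label{cor_Z}
Let $x$ have finite type $\eta$, and put $\Phi_\pm(\beta)=(1+\theta\Lambda(\pm\beta))/\beta$ with this $\Lambda$. Almost surely
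\begin{align*}
\limsup_{n\to\infty}\frac{\log|Z_n(x)|}{\log n}&=\inf_{\beta>0}\Phi_+(\beta),\\
\liminf_{n\to\infty}\frac{\log|Z_n(x)|}{\log n}&=-\max\Bigl\{\inf_{0<\beta<1}\Phi_-(\beta),\ \inf_{0<\beta\le\frac1{1+\eta}}\Phi_-(\beta)-1\Bigr\}.
\end{align*}
\end{corollary}

\begin{proof}
Lagrange duality with multiplier $1/\beta$ gives $\max_{\cK}(\pm\Re z)=\inf_{\beta>0}\Phi_\pm(\beta)$. Since $\cR\subset\cK-[0,\infty)$, the first formula follows. For the second we must also maximize $y-\Re z$ under the constraints defining $\cR$. We may relax $y\ge0$ to $y\ge-1$, because the new values are at most $\max_\cK(-\Re z)$. The dual function of the relaxed problem is
\[
\Phi_-(\beta)-1+\sup_{y\ge-1}\,(1+y)\Bigl(1-\frac1{\beta(1+\eta)}\Bigr).
\]
The supremum is $0$ if $\beta\le1/(1+\eta)$ and infinite otherwise. There is no duality gap in either problem, since $J(0)=0$ makes the constraints strictly feasible.
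\end{proof}

For $\theta=1$ one finds numerically $\inf\Phi_+\approx0.652$ and $\inf\Phi_-\approx2.06$, and the two terms in the maximum cross at $\eta\approx1.87$.

Finite type cannot be omitted. The cycle containing $1$ takes every length, and its length is asymptotic to a positive multiple of $n$. The other $O(\log n)$ cycles contribute at most $\log2$ each to $\log|Z_n(x)|$. Hence $\liminf\log|Z_n(x)|/\log n=-\infty$ almost surely if $\eta=\infty$.

Here is an example under (A).

\begin{corollary}
Almost surely, the limit points of the proportion of cycles of $\sigma_n$ having even length are the $p\in[0,1]$ with
\[
\log2+p\log p+(1-p)\log(1-p)\le1/\theta .
\]
They fill $[0,1]$ if and only if $\theta\le1/\log2$.
\end{corollary}

\begin{proof}
Take $x=-1$ and $f(z)=e^{(1+z)/2}$. Then $w^n$ counts the cycles of even length, the left side above is $J(\theta p)/\theta$, and $J=\infty$ off $[0,\theta]$. The total number of cycles is asymptotic to $\theta\log n$, see \eqref{eq_K}.
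\end{proof}

\section{Preliminaries}\label{sec_prelim}

We write $X\ll Y$ for $X=O(Y)$. Constants may depend on $\theta$, $f$, $x$ and on fixed exponents.

\subsection{Continuous time}
Let $P_1>P_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $\theta e^{-p}\,dp/p$. Given these \emph{rates}, let $L_j(\tau)$, $\tau\geq0$, be independent Poisson counting processes with rates $P_j$. Put
\[
n(\tau)=\sum_jL_j(\tau),\qquad C_m(\tau)=\#\{j:L_j(\tau)=m\},\qquad w(\tau)=\sum_{m\ge1}C_m(\tau)c(x^m).
\]
The normalized rates have the Poisson--Dirichlet law. By Kingman's representation \cite[Chapters 2--4]{P} we may therefore assume that $C_m(\tau)=C_m^{(n(\tau))}$ for all $m\geq1$ and all $\tau$. The process $n(\tau)$ takes every value, and $\log n(\tau)=\log\tau+O(1)$ almost surely. So we can replace $w^n$ and $\log n$ by $w(\tau)$ and $\log\tau$ in our theorems.

The function $N(v)=\#\{j:P_j\ge e^{-v}\}$ is a standard Poisson process evaluated at the time $\theta v^++O(1)$. In particular, almost surely,
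\begin{equation}\label{eq_N}
\sup_{v\le V}|N(v)-\theta v^+|=o(V)\qquad(V\to\infty).
\end{equation}

\begin{lemma}\label{lem_size}
Almost surely, for all large $\tau$ and all $j$,
\[
\tfrac14P_j\tau-2\log\tau\le L_j(\tau)\le4P_j\tau+2\log\tau,
\]
and $L_j(\tau)=0$ whenever $P_j\tau\le(\log\tau)^{-3}$.
\end{lemma}

\begin{proof}
Let $T=2^k$. The expected number of $j$ with $P_jT\le k^{-2}$ and $L_j(2T)>0$ is at most $2\theta k^{-2}$. The expected number of $j$ with $P_jT>k^{-2}$ is $O(k)$. By the exponential Markov inequality with parameter $\pm1$, each of them satisfies $L_j(T)\ge P_jT/2-k$ and $L_j(2T)\le4P_jT+k$ with conditional probability at least $1-2e^{-k}$. Now use Borel--Cantelli and monotonicity on $[T,2T]$.
\end{proof}

Consequently, for large $\tau$ the total number of cycles $K(\tau)$ lies between the two values $N(\log\tau\pm3\log\log\tau)$. Likewise the number of cycles longer than $M\geq1$ lies between the values $N(\log(\tau/M)\pm5\log\log\tau)$. By \eqref{eq_N}, almost surely and uniformly in $1\le M\le\tau\log\tau$,
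\begin{equation}\label{eq_K}
K(\tau)\sim\theta\log\tau,\qquad\sum_{m\le M}C_m(\tau)=\theta\log M+o(\log\tau).
\end{equation}

\subsection{Equidistribution and resonant lengths}
For a function $g$ on $\G$, let $\|g\|_{BV}$ be its supremum norm plus, in case (B), its total variation.

\begin{lemma}\label{lem_mix}
There is a $\delta>0$ with the following property. For all $M\ge1$, all $k\in\Z$ and every Poisson variable $\Pi$ with mean $\mu\ge1$,
\[
\frac1M\sum_{m=1}^Mg(x^m)=\E g(U)+O\bigl(\|g\|_{BV}M^{-\delta}\bigr),\qquad
\E g(x^{k+\Pi})=\E g(U)+O\bigl(\|g\|_{BV}\mu^{-\delta}\bigr).
\]
\end{lemma}

\begin{proof}
If $lt\notin\Z$, the $l$-th Fourier coefficients of the two probability measures in question are bounded by $1/(2M\|lt\|)$ and by $\exp(-8\mu\|lt\|^2)\ll1/(\sqrt\mu\,\|lt\|)$. In case (A), use Fourier inversion on $\G$. In case (B), fix $\gamma>\eta$. The Erd\H os--Tur\'an inequality with cutoff $H$ bounds the two discrepancies by $O(1/H+H^\gamma/M)$ and $O(1/H+H^\gamma/\sqrt\mu)$. Optimize $H$ and apply Koksma's inequality. Both inequalities \cite[Chapter 2]{KN} hold for arbitrary probability measures.
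\end{proof}

Suppose that $r\ge1$. Choose $d$ such that all zeros of $f$ are $d$-th roots of unity, and put $\rho_m=\|dmt\|$. Then
\begin{equation}\label{eq_c}
-r\log(1/\rho_m)-O(1)\le\Re c(x^m)\le O(1).
\end{equation}
Fix $\gamma>\eta$ and $0<\kappa<1/(1+\gamma)$, and note that $\rho_m\gg m^{-\gamma}$. We call $m$ \emph{resonant} if $\rho_m<m^{-1/\gamma}$, and \emph{ordinary} otherwise. If $r=0$, every $m$ is called ordinary.

\begin{lemma}\label{lem_res}
\begin{enumerate}
\item[(a)] The sum of $m^{-1}(m/\rho_m)^\kappa$ over all resonant $m$ is finite.
\item[(b)] For $s\in D$ we have $\frac1M\sum_{m\le M\text{ ordinary}}e^{\ip{s,c(x^m)}}\to e^{\Lambda(s)}$.
\item[(c)] For some $\beta_0>0$ we have $\sum_{m\le M}m^{-1}e^{\beta_0|c(x^m)|}\ll\log 2M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r=0$ the function $c$ is bounded on $\G$ and the lemma follows from equidistribution. Let $r\ge1$, and let $Q$ be the number of $m\le M$ with $\rho_m\le\rho$. We claim that
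\begin{equation}\label{eq_count}
Q\ll M\rho+M(\rho/M)^{1/(1+\gamma)}.
\end{equation}
To each such $m$ attach the lattice point $(m,p)$, where $p$ is the integer nearest to $dmt$. These points and the origin lie in a parallelogram of area $2M\rho$. If they are not collinear, Pick's theorem gives $Q\le8M\rho$. Otherwise the $Q$ points are multiples of one lattice point $(q,p)$, so that $Qq\le M$ and $\rho\ge Q\rho_q\gg Q(Q/M)^\gamma$. This proves \eqref{eq_count}. The second term in \eqref{eq_count} is the larger one exactly when $\rho\le M^{-1/\gamma}$.

The resonant $m$ with $M/2<m\le M$ and $\rho/2<\rho_m\le\rho$ therefore contribute $O((\rho/M)^{1/(1+\gamma)-\kappa})$ to the sum in (a). This is summable over dyadic $M\geq1$ and $\rho\le1$. In particular, the resonant integers have density zero.

An ordinary $m\le M$ has $\rho_m\ge M^{-1/\gamma}$. Hence \eqref{eq_count} gives
\begin{equation}\label{eq_ui}
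\sum_{m\le M\text{ ordinary}}\rho_m^{-\alpha}\ll M\qquad\text{for each fixed }\alpha<1.
\end{equation}
By \eqref{eq_c} and \eqref{eq_ui}, the terms in (b) have bounded averages even when raised to some power greater than $1$. It thus suffices to prove (b) for the bounded truncations of $e^{\ip{s,c}}$. These are Riemann integrable, so equidistribution applies. Finally, (c) with $\beta_0=\kappa/r$ follows from (a), \eqref{eq_c} and \eqref{eq_ui}.
\end{proof}

\subsection{Entropy}\label{sec_entropy}
In case (B), put $F(v)=f(e^{2\pi iv})$. Off a finite set, $\ip{\zeta,c(e^{2\pi iv})}$ is smooth with derivative $\ip{\zeta,F'\bar F}/|F|^2$, and the numerator is real analytic. So for each $\zeta\in\C$ the function $\ip{\zeta,c}$ is piecewise monotone with finitely many pieces.

A \emph{density} is a function $g\ge0$ on $\G$ with $\|g\|_{BV}<\infty$ and $\E g(U)=1$. Products with $g$ are understood to vanish where $g$ does. We set
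\[
H(g)=\E[g(U)\log g(U)]\ge0,\qquad z(g)=\theta\,\E[g(U)c(U)].
\]
We call $g$ \emph{regular} if its positive values are bounded away from $0$ and it vanishes near the zeros of $f$ in $\G$. Then $g\psi$ and $g|\psi|^2$ have finite $BV$ norm for $\psi=c$ and for $\psi=\log g$.

\begin{lemma}\label{lem_entropy}
If $J(z)<b$, then there are regular densities $g$ with $\theta H(g)<b$ and $z(g)$ arbitrarily close to $z$.
\end{lemma}

\begin{proof}
The function $J_0(z)=\inf\{\theta H(g):g\text{ regular},\ z(g)=z\}$ is convex and nonnegative. By Jensen's inequality its Legendre transform is at most $\theta\Lambda$. Taking $g$ proportional to $e^{\ip{s,c}}\mathbf 1(|f|\ge\epsilon)$ and letting $\epsilon\to0$ shows that it equals $\theta\Lambda$. By the Fenchel--Moreau theorem, $J$ is the lower semicontinuous hull of $J_0$.
\end{proof}

\section{Two auxiliary theorems}\label{sec_aux}

\subsection{A maximal inequality}
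During the time interval $[T,2T]$, the cycles of length at most $M$ change only about $M$ times. The following bound, which does not depend on $T$, makes use of this.

\begin{theorem}\label{thm_max}
For a weight $G:\{1,\dots,M\}\to(0,\infty)$ put
\[
\Delta(G)=\max_{0\le k\le M}\sum_{m=1}^k\frac{G(m)-1}m,\qquad X(\tau)=\prod_{m=1}^MG(m)^{C_m(\tau)}.
\]
Then for all $T\geq1$, with a constant depending only on $\theta$,
\[
\E\sup_{T\le\tau\le2T}X(\tau)\ll M\log(2M)\,e^{(1+\theta)\Delta(G)}.
\]
\end{theorem}

\begin{proof}
The pairs $(P_j,L_j(\tau))$ form a Poisson process on $(0,\infty)\times\{0,1,\dots\}$ with intensity $\theta e^{-p(1+\tau)}\frac{(p\tau)^m}{m!}\frac{dp}p$. So the $C_m(\tau)$, $m\geq1$, are independent Poisson variables with means $\frac\theta m(\frac\tau{1+\tau})^m$. By partial summation,
\[
\E X(\tau)=\exp\Bigl(\theta\sum_{m=1}^M\frac{G(m)-1}m\Bigl(\frac\tau{1+\tau}\Bigr)^m\Bigr)\le e^{\theta\Delta(G)}.
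\]
The supremum of $X$ is at most $X(2T)+\sum X(\tau-)$, where the sum runs over the times $\tau\in(T,2T]$ at which some $L_j$ with $L_j(\tau-)\le M$ jumps. Put $G(0)=1$. By compensation and the Mecke formula \cite[Theorem 4.1]{LP}, the sum has expectation
\[
\int_T^{2T}\E\Bigl[X(\tau)\sum_jP_j\mathbf 1(L_j(\tau)\le M)\Bigr]d\tau
=\int_T^{2T}\E X(\tau)\sum_{m=0}^MG(m)\frac{\theta\tau^m}{(1+\tau)^{m+1}}\,d\tau .
\]
This is at most $\theta e^{\theta\Delta(G)}\sum_{m=0}^MG(m)$. To finish, note that $\sum_{m=1}^MG(m)\le M(\Delta(G)+1+\log M)$.
\end{proof}

\begin{corollary}\label{cor_max}
For each pair $M'\le M$ of powers of two, let a deterministic weight $G=G_{M',M}$ on $\{1,\dots,M\}$ be given. Almost surely, for all large $\tau$ and all such pairs with $M\le\tau^2$,
\[
\sum_{m\le M}C_m(\tau)\log G(m)\le\log M+(1+\theta)\Delta(G)+6\log\log\tau .
\]
\end{corollary}

\begin{proof}
For $\tau\in[2^k,2^{k+1}]$ there are $O(k^2)$ pairs. By Markov's inequality, each fails somewhere in this interval with probability $O(k^{-5})$. Apply Borel--Cantelli.
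\end{proof}

Take $G(m)=e^{\beta_0|c(x^m)|}$ and use Lemma~\ref{lem_res}(c). We find that almost surely, for large $\tau$ and $1\le M\le\tau^2/2$,
\begin{equation}\label{eq_short}
\sum_{m\le M}C_m(\tau)|c(x^m)|\ll\log M+\log\log\tau .
\end{equation}
Since $n(\tau)=O(\tau)$, this already shows that $w(\tau)/\log\tau$ is bounded as $\tau\to\infty$.

\subsection{Existence of exceptional times}
We now fix the rates, and write $\mathbf P$ and $\mathbf E$ for the conditional probability and expectation. Let $T\to\infty$ along a sequence, and put $B=(\log T)^{2/\delta}$ with $\delta$ from Lemma~\ref{lem_mix}. Suppose that for each $T$ we are given
\begin{enumerate}
\item a nonempty set $I$ of $O(\log T)$ indices, all with $P_jT\ge B$;
\item densities $g_j$, $j\in I$, and a function $\phi$ on $\G$, such that $g_j$, $g_j\psi$ and $g_j|\psi|^2$ have $BV$ norms bounded uniformly in $j$ and $T$, for $\psi=\phi$ and for $\psi=\log g_j$;
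\item a number $\omega$ with $\omega/\sqrt{\log T}\to\infty$;
\item a probability measure $\nu$ on $[T,2T]$.
\end{enumerate}
Set $h_0=B/\min_{j\in I}P_j$ and
\[
I_h=\{j\in I:P_jh<B\},\qquad E(h)=\sum_{j\in I_h}H(g_j).
\]

\begin{theorem}\label{thm_exist}
Assume that for all large $T$
\begin{equation}\label{eq_nu}
\nu([\tau-2h,\tau+2h])\le e^{-E(h)-2\omega}\qquad\text{for all }\tau\text{ and all }1\le h\le h_0 .
\end{equation}
Then, with $\mathbf P$-probability tending to $1$ uniformly in $\nu$, the times $\tau$ with
\begin{equation}\label{eq_good}
\Bigl|\sum_{j\in I}\Bigl(\phi(x^{L_j(\tau)})-\E[g_j(U)\phi(U)]\Bigr)\Bigr|\le\omega
\end{equation}
form a set of positive $\nu$-measure.
\end{theorem}

\begin{proof}
Let $X_j(\tau)=g_j(x^{L_j(\tau)})$ and $X(\tau)=\prod_{j\in I}X_j(\tau)$. By Lemma~\ref{lem_mix} we have $\mathbf EX_j(\tau)=1+O(\log^{-2}T)$. Hence $\mathbf EX(\tau)=1+o(1)$ uniformly on $[T,2T]$. Let $\mathcal A(\tau)$ be the event that $X(\tau)>0$, that \eqref{eq_good} holds, and that
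\[
\sum_{j\in I_h}\log X_j(\tau)\le E(h)+\omega\qquad\text{for all }h\ge0 .
\]
Under the probability measure proportional to $X(\tau)\,d\mathbf P$, the variables $L_j(\tau)$ are still independent. For both choices of $\psi$, Lemma~\ref{lem_mix} shows that $\psi(x^{L_j(\tau)})$ has mean $\E[g_j(U)\psi(U)]+O(\log^{-2}T)$ and bounded variance under this measure. The sets $I_h$ are nested. By Kolmogorov's inequality, $\mathcal A(\tau)$ therefore has probability $1-O(\omega^{-2}\log T)$ under this measure. Thus
\[
Y=\int X(\tau)\mathbf 1_{\mathcal A(\tau)}\,d\nu(\tau)\qquad\text{satisfies}\qquad\mathbf EY=1+o(1).
\]

Now let $\tau'=\tau+h$ with $h\ge0$. On $\mathcal A(\tau')$ we have $\prod_{j\in I_h}X_j(\tau')\le e^{E(h)+\omega}$, and this product is empty if $h\ge h_0$. For $j\in I\setminus I_h$, the increment $L_j(\tau')-L_j(\tau)$ has mean at least $B$. By Lemma~\ref{lem_mix}, the conditional expectation of $\prod_{j\in I\setminus I_h}X_j(\tau')$ given the past at time $\tau$ is $1+o(1)$, uniformly. It follows that
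\[
\mathbf EY^2\le(1+o(1))\Bigl(1+\iint_{|\tau-\tau'|<h_0}e^{E(|\tau-\tau'|)+\omega}\,d\nu(\tau)\,d\nu(\tau')\Bigr).
\]
The function $E$ is nonincreasing. Once $B>P_1$, it is constant on $[0,1]$ and $1\le h_0\le T$. Splitting $|\tau-\tau'|$ into dyadic ranges and using \eqref{eq_nu}, we bound the double integral by $O(e^{-\omega}\log T)=o(1)$. Hence $\mathbf P(Y>0)\ge(\mathbf EY)^2/\mathbf EY^2\to1$.
\end{proof}

Events whose probabilities tend to $1$ occur infinitely often almost surely. Moreover, by Fubini's theorem, Lemma~\ref{lem_size} and \eqref{eq_short} hold $\mathbf P$-almost surely for almost all rates. We use both facts below without comment.

\section{Proof of the main Theorem~\ref{thm_main}}\label{sec_proof}

Boundedness was shown in \eqref{eq_short}. Since $-r\Re s<1$ on $D$, we have $J(z-ry)\le J(z)+y$ for $y\geq0$. If $\eta=1$, the constraint in $\cR$ reads $y\le1-2J(z)$, so that $\cR\subset\cK$. The theorem therefore follows from the three steps below.

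\subsection{The outer inclusion}
We show that $\cL\subset\conv(\cK\cup\cR)$ if $r\geq1$, and that $\cL\subset\cK$ if $r=0$.

Fix $\gamma$ and $\kappa$ as in Lemma~\ref{lem_res}. For a positive integer $k$, apply Corollary~\ref{cor_max} to the weight that equals $e^k$ at resonant lengths and $1$ elsewhere. Its $\Delta$ is bounded by Lemma~\ref{lem_res}(a). Letting $k\to\infty$, we see that almost surely only $o(\log\tau)$ cycles have resonant length.

Let $D_0\ni0$ be a countable dense subset of $D$. The supremum defining $J$ may be restricted to $D_0$. For $s\in D_0$ put
\[
G_s(m)=\begin{cases}e^{\ip{s,c(x^m)}-\Lambda(s)}&\text{if $m$ is ordinary},\\ (m/\rho_m)^\kappa&\text{if $m$ is resonant}.\end{cases}
\]
Lemma~\ref{lem_res} and partial summation give $\sum_{m\le M}(G_s(m)-1)/m=o(\log M)$. For $s,s'\in D_0$, let $G_{M',M}$ equal $G_s$ on $[1,M']$ and $G_{s'}$ on $(M',M]$. Then $\Delta(G_{M',M})=o(\log\tau)$ uniformly in $M'\le M\le\tau^2$. We work on the almost sure event where Corollary~\ref{cor_max} holds for all these families.

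Suppose that $w(\tau)/\log\tau\to z$ along a sequence. Let $M$ be the least power of two with $M\ge n(\tau)$. If $r=0$, the choice $s=s'$ and \eqref{eq_K} give $\ip{s,z}-\theta\Lambda(s)\le1$ for all $s\in D_0$, that is, $z\in\cK$.

Let $r\ge1$. Let $M'\geq1$ be the least power of two that is at least as large as all resonant cycle lengths at time $\tau$. Write $w=w_1+w_2+w_3$. The three terms collect the ordinary lengths up to $M'$, the lengths above $M'$, and the resonant lengths. By \eqref{eq_short} we can pass to a subsequence along which
\[
\frac{\log M'}{\log\tau}\to u\in[0,1],\qquad\frac{w_1}{\log\tau}\to z_1,\qquad\frac{w_2}{\log\tau}\to z_2,\qquad\frac{w_3}{\log\tau}\to-ry .
\]
Here $y$ is real and nonnegative, because $w_3$ has $o(\log\tau)$ terms, $\Im c$ is bounded and $\Re c$ is bounded above. By \eqref{eq_c} and the choice of $M'$, the sum of $\log(m/\rho_m)$ over the resonant cycles is at least $(u+y+o(1))\log\tau$. Apply Corollary~\ref{cor_max} to the pairs $(M',M')$ and $(M',M)$, and use \eqref{eq_K}. For all $s,s'\in D_0$ we get
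\begin{align}
\ip{s,z_1}-u\theta\Lambda(s)+\kappa(u+y)&\le u,\label{eq_1}\\
\ip{s,z_1}-u\theta\Lambda(s)+\ip{s',z_2}-(1-u)\theta\Lambda(s')+\kappa(u+y)&\le1.\label{eq_2}
\end{align}

Define $\cR_\kappa$ like $\cR$, with $\kappa$ in place of $1/(1+\eta)$. We claim that $z=z_1+z_2-ry$ lies in $\conv(\cK\cup\cR_\kappa)$.

\underline{Case 1}: $u=0$. Taking $s=0$ in \eqref{eq_1} gives $y=0$. Taking $s=s'$ in \eqref{eq_2} then gives $z\in\cK$.

\underline{Case 2}: $u=1$. Taking $s=s'$ in \eqref{eq_2} gives $z\in\cR_\kappa$.

\underline{Case 3}: $0<u<1$. Put $\xi_1=z_1/u$ and $\xi_2=z_2/(1-u)$, so that
\[
z=u(\xi_1-ry/u)+(1-u)\xi_2 .
\]
Inequality \eqref{eq_1} says that $J(\xi_1)+\kappa(1+y/u)\le1$, whence $\xi_1-ry/u\in\cR_\kappa$. So we are done if $J(\xi_2)\le1$. Inequality \eqref{eq_2} says that
\begin{equation}\label{eq_3}
u\bigl(J(\xi_1)+\kappa(1+y/u)\bigr)+(1-u)J(\xi_2)\le1 .
\end{equation}
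If $J(\xi_2)>1$, put $\xi=u\xi_1+(1-u)\xi_2$ and replace each $\xi_i$ by $(1-p)\xi_i+p\xi$ with $p\in[0,1]$. This does not change $z$, and by convexity it preserves \eqref{eq_3}. We have $J(\xi)\le1$. Being finite, convex and lower semicontinuous on the segment $[\xi_2,\xi]$, the function $J$ is continuous there. So for some $p$ the new $\xi_2$ satisfies $J(\xi_2)=1$. Then \eqref{eq_3} gives $\xi_1-ry/u\in\cR_\kappa$ for the new $\xi_1$, which proves the claim.

Finally, let $\gamma\downarrow\eta$ and $\kappa\uparrow1/(1+\eta)$ along sequences. By compactness, the sets $\conv(\cK\cup\cR_\kappa)$ decrease to $\conv(\cK\cup\cR)$.

\subsection{The inclusion $\cK\subset\cL$}\label{sec_K}
The set $\cL$ is closed, and $\{J<1\}$ is dense in $\cK$. By Lemma~\ref{lem_entropy} and separability, it suffices to show that $z(g)\in\cL$ almost surely for each regular $g$ with $\theta H(g)<1$.

Fix $0<\epsilon<1$. In Theorem~\ref{thm_exist} take $T=2^k$ and
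\[
I=\{j:P_jT\ge T^\epsilon\},\qquad g_j=g,\qquad\phi=c,\qquad\omega=(\log T)^{2/3},
\]
and let $\nu$ be uniform. If $h=T^{1-v}\in[1,h_0]$, then $\epsilon-o(1)\le v\le1$, and \eqref{eq_N} gives $E(h)\le(v-\epsilon+o(1))\log T$ uniformly. Since $\nu([\tau-2h,\tau+2h])\le4T^{-v}$, condition \eqref{eq_nu} holds. So for infinitely many $T$ there is a $\tau\in[T,2T]$ with
\[
\sum_{j\in I}c(x^{L_j(\tau)})=\bigl((1-\epsilon)z(g)+o(1)\bigr)\log T .
\]
By Lemma~\ref{lem_size}, we have $L_j(\tau)>0$ for $j\in I$ and $L_j(\tau)\le9T^\epsilon$ for $j\notin I$. By \eqref{eq_short}, the latter cycles contribute $O(\epsilon\log T)$ to $w(\tau)$. Thus $\cL$ contains a point within $O(\epsilon)$ of $z(g)$, and we let $\epsilon\to0$.

\subsection{The resonant limit points}
Suppose that $f$ has a zero of order $r\ge1$ at $1$. We show that $\conv(\cK\cup\cR)\subset\cL$. Consider the points
\begin{equation}\label{eq_target}
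z=u\bigl(z(g')-ry\bigr)+(1-u)z(g''),
\end{equation}
where $0<u<1$, $0<y<\eta$, and $g',g''$ are regular densities with
\[
\theta H(g')<1-b,\qquad\theta H(g'')<1,\qquad b:=\frac{1+y}{1+\eta}<1 .
\]
By convexity and Lemma~\ref{lem_entropy}, these points are dense in $\conv(\cK\cup\cR)$. It suffices to show that each of them lies in $\cL$ almost surely. For this we restrict attention to the times at which one chosen cycle has a length divisible by a good denominator of $t$.

Choose integers $q\to\infty$ with $\|qt\|=q^{-\eta+o(1)}$, and define $T$ by $q=T^{ub}$. By \eqref{eq_N} there is an index $i=i(T)$, depending only on the rates, with $M:=P_iT=T^{u+o(1)}$. If $m\in[M,2M]$ is a multiple of $q$, then $(m/q)\|qt\|=T^{-uy+o(1)}$. This tends to $0$, so it equals $\|mt\|$ for large $T$. Therefore
\begin{equation}\label{eq_gain}
c(x^m)=(-ruy+o(1))\log T .
\end{equation}

Let $\tau_m$ be the time at which $L_i$ reaches $m$. Let $\mathcal M$ be the set of multiples $m$ of $q$ in $[5M/4,7M/4]$ with $\tau_{m+1}-\tau_m\ge1/P_i$. With probability tending to $1$, the following statements hold.
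\begin{itemize}
\item $|\mathcal M|\ge M/(8q)$.
\item The intervals $[\tau_m,\tau_m+1/P_i)$, $m\in\mathcal M$, lie in $[T,2T]$.
\item Their left endpoints are at least $q/(2P_i)$ apart.
\end{itemize}
The first two follow from the law of large numbers, since $M/q\to\infty$ and the multiples belong to $\mathcal M$ independently with probability $1/e$. The third fails with probability at most $2Me^{-q/8}$, by the lower tail bound for a sum of $q$ exponential variables.

Condition on a path of $L_i$ with these properties, and let $\nu$ be uniform on the union of the intervals. Then \eqref{eq_gain} holds with $m=L_i(\tau)$ for $\nu$-almost all $\tau$. The set $[\tau-2h,\tau+2h]$ meets $O(1+P_ih/q)$ of the intervals and covers at most a proportion $\min(1,4P_ih)$ of each. For $h=T^{1-v}$ with $0\le v\le1$ we have $P_ih=T^{u-v+o(1)}$. Treating $v\le u$ and $v\ge u$ separately, we obtain
\[
\nu([\tau-2h,\tau+2h])\ll\frac qM\Bigl(1+\frac{P_ih}q\Bigr)\min(1,P_ih)\le T^{-\chi(v)+o(1)},
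\]
where $\chi(v)=(1-b)\min(v,u)+(v-u)^+$.

Fix $0<\epsilon<u$ and let $I=\{j\ne i:P_jT\ge T^\epsilon\}$. Put $g_j=g'$ if $P_jT\le T^u$, and $g_j=g''$ otherwise. Take $\phi$ and $\omega$ as in Section~\ref{sec_K}. By \eqref{eq_N}, uniformly for $h=T^{1-v}\in[1,h_0]$,
\[
E(h)\le\bigl(\chi(v)-(1-b)\epsilon+o(1)\bigr)\log T .
\]
So \eqref{eq_nu} holds. The processes $L_j$ with $j\in I$ are independent of $L_i$, and Theorem~\ref{thm_exist} applies. For infinitely many $T$ we obtain a time $\tau$ at which \eqref{eq_gain} holds with $m=L_i(\tau)$ and
\[
\sum_{j\in I}c(x^{L_j(\tau)})=\bigl((u-\epsilon)z(g')+(1-u)z(g'')+o(1)\bigr)\log T .
\]
As before, the remaining cycles contribute $O(\epsilon\log T)$. Letting $\epsilon\to0$ shows that the point \eqref{eq_target} lies in $\cL$. This completes the proof of Theorem~\ref{thm_main}. \qed

\section{A law of the iterated logarithm at the boundary}\label{sec_LIL}

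We now determine how far $w^n$ goes beyond a supporting line of $(\log n)\cK$, in the directions where the summands are bounded above.

\begin{theorem}\label{thm_LIL}
Assume (A) or (B). Let $|\zeta|=1$ with $r\Re\zeta\ge0$, and put $\lambda(\beta)=\Lambda(\beta\zeta)$. Suppose that some $\beta>0$ satisfies
\begin{equation}\label{eq_beta}
\theta\bigl(\beta\lambda'(\beta)-\lambda(\beta)\bigr)=1,
\end{equation}
and let $A=\theta\lambda'(\beta)=(1+\theta\lambda(\beta))/\beta$. Then almost surely
\[
\limsup_{n\to\infty}\frac{\ip{\zeta,w^n(f)(x)}-A\log n}{\sqrt{2\theta\log n\,\log\log\log n}}=\frac{|\lambda(\beta)|}\beta .
\]
\end{theorem}

For $f(z)=1-z$ and $\zeta=1$, Stirling's formula shows that $\beta\lambda'(\beta)-\lambda(\beta)\to\infty$ as $\beta\to\infty$. So \eqref{eq_beta} is solvable for every $\theta$, and the theorem applies to $\log|Z_n(x)|$ for every $x$ of finite type. For $\theta=1$ one has $A\approx0.6524$ and $\beta\approx11.746$ \cite{CZ}, and the upper limit is $A-1/\beta\approx0.567$.

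\begin{proof}
Put $a=\ip{\zeta,c}$, $g_\beta=e^{\beta a-\lambda(\beta)}$ and $\ell(T)=\sqrt{2\theta\log T\log\log\log T}$. At zeros of $f$ we set $a=-\infty$ if $\Re\zeta>0$, and $a=0$ if $\Re\zeta=0$. The function $a$ is bounded above, and in case (B) it is piecewise monotone by Section~\ref{sec_entropy}. Hence $g_\beta$, $g_\beta a$ and $g_\beta a^2$ have finite $BV$ norms, locally uniformly in $\beta>0$. Moreover
\[
\E[g_\beta(U)a(U)]=\lambda'(\beta),\qquad H(g_\beta)=\beta\lambda'(\beta)-\lambda(\beta).
\]

\underline{Upper bound}. By Lemma~\ref{lem_mix} and partial summation, the weight $G(m)=g_\beta(x^m)$ has $\Delta(G)=O(1)$. Corollary~\ref{cor_max} gives
\[
\beta\ip{\zeta,w(\tau)}\le\log\tau+\lambda(\beta)K(\tau)+O(\log\log\tau).
\]
Recall that $K(\tau)$ lies between the values $N(\log\tau\pm3\log\log\tau)$. The law of the iterated logarithm for the Poisson process thus yields $|K(\tau)-\theta\log\tau|\le(1+o(1))\ell(\tau)$, and the upper bound follows.

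\underline{Lower bound}. Write $\ell=\ell(T)$ and $\theta_T=\theta\pm\ell/\log T$, where the sign is that of $\lambda(\beta)$ (either sign if $\lambda(\beta)=0$). By Strassen's theorem \cite{S}, almost surely there is a sequence $T\to\infty$, depending only on the rates, along which
\begin{equation}\label{eq_Strassen}
N(v)=\theta_Tv+o(\ell)\qquad\text{uniformly for }0\le v\le\log T .
\end{equation}
This extends trivially to $-\log B\le v\le0$.

By \eqref{eq_beta} the variable $a(U)$ is not constant, so $\lambda''>0$ and $H(g_\beta)$ is strictly increasing in $\beta$. Therefore, for large $T$, there are $\beta_T\to\beta$ with $\theta_TH(g_{\beta_T})=1$. For the same reason $\beta$ minimizes $(1+\theta\lambda(\beta'))/\beta'$ over $\beta'>0$. Consequently
\begin{equation}\label{eq_AT}
\theta_T\lambda'(\beta_T)=\frac{1+\theta_T\lambda(\beta_T)}{\beta_T}\ge A+\Bigl(\frac{|\lambda(\beta)|}\beta+o(1)\Bigr)\frac\ell{\log T}.
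\end{equation}

Fix $\epsilon>0$. In Theorem~\ref{thm_exist} take
\[
I=\{j:P_jT\ge e^{\epsilon\ell}\},\qquad g_j=g_{\beta_T},\qquad\phi=a,\qquad\omega=\epsilon\ell/3,
\]
and let $\nu$ be uniform. By \eqref{eq_Strassen} we have $|I|=\theta_T(\log T-\epsilon\ell)+o(\ell)$ and, for $1\le h\le h_0$,
\[
E(h)=\frac{|I|-N(\log(h/B))}{\theta_T}=\log\frac Th-\epsilon\ell+o(\ell).
\]
So \eqref{eq_nu} holds. For infinitely many $T$ we obtain a $\tau\in[T,2T]$ with
\[
\sum_{j\in I}a(x^{L_j(\tau)})\ge|I|\lambda'(\beta_T)-\omega\geq\theta_T\lambda'(\beta_T)\log T-O(\epsilon\ell).
\]
By Lemma~\ref{lem_size}, we have $L_j(\tau)>0$ for $j\in I$, and all other cycles have length at most $9e^{\epsilon\ell}$. By \eqref{eq_short} they contribute $O(\epsilon\ell)$. Together with \eqref{eq_AT}, this gives
\[
\ip{\zeta,w(\tau)}\ge A\log\tau+\Bigl(\frac{|\lambda(\beta)|}\beta-O(\epsilon)\Bigr)\ell(\tau)
\]
for arbitrarily large $\tau$. Letting $\epsilon\to0$ finishes the proof.
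\end{proof}

\end{document}
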